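# SOME NONLINEAR RUNGE-KUTTA METHODS FOR SYSTEMS OF ANY DIMENSION, WITH ORDER GREATER THAN THE NUMBER OF EVALUATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider explicit one-step methods for smooth systems $dx/dt=g(t,x)$ of $d$ equations. A method evaluates $g$ at $\nu$ points per step, and may use the values nonlinearly, in exact arithmetic. For every $d$ we give a constant $\gamma_d>0$ and methods of order $\nu+\lfloor\gamma_d\nu\rfloor$. Thus, in every fixed dimension, the order can exceed the number of evaluations by a fixed proportion when $\nu$ is large. The constant is very small, so the result is a theoretical one. We also show that, for fixed $d$, a deterministic method with a uniform error bound has order at most $\nu+\nu/(2d+1)+o(\nu)$. The proportion gained must therefore tend to zero as $d$ increases.

## 1. Introduction

Brent [3, Theorem 8.1] obtained, from his zero-finding methods, explicit nonlinear Runge-Kutta methods of order $2\nu-1$ with $\nu$ evaluations for a single autonomous equation $dx/dt=g(x)$. Werschulz [10] showed that this order is optimal. Brent thought a generalization to systems unlikely, in view of the limits on ordinary (linear) Runge-Kutta methods. An explicit linear method of order $p$ needs $\nu\ge p$, and $\nu\ge p+3$ if $p\ge8$ (Butcher [4]). The recent construction of He and Huang [6] uses about $p^2/4$ evaluations.

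Nonlinear methods have been given for systems of a special separated form (Álvarez and Rojo [1]), and order conditions are known for methods with solution-dependent coefficients (Izgin, Ketcheson and Meister [7]). However, we know of no published one-step method of order greater than $\nu$ for general systems of arbitrary dimension. Here we construct such methods, and bound what any method can gain.

Let $\mathcal F_R$ be the set of smooth maps $g:[-1,1]^{1+d}\to\mathbb R^d$ whose partial derivatives of orders $0,\dots,R$ are bounded by $1$ in the maximum norm. The problem is to approximate $x(h)$, where
$$dx/dt=g(t,x),\qquad x(0)=0. \tag{1.1}$$
A *method with $\nu$ evaluations* evaluates $g$ at $\nu$ real points $(t_k,x_k)$ in succession and returns a vector $\hat x$. Each point, and $\hat x$, may be any function of $h$ and the values already obtained. The method has *order* $p$ if, for some $R$,
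$$\hat x=x(h)+O(h^{p+1})\quad\text{as }h\to0+,\text{ uniformly for }g\in\mathcal F_R.$$
Let $p_d(\nu)$ be the greatest integer order attainable. Our main result (Theorem 4.1) is that, for all $d\ge1$ and $\nu\ge1$,
$$p_d(\nu)\ge\nu+\lfloor\gamma_d\nu\rfloor,\qquad \gamma_d=(4d+4)^{-4(d+1)^2-6}. \tag{1.2}$$
With the upper bound (Theorem 5.1), this gives
$$1+\gamma_d\le\liminf_{\nu\to\infty}\frac{p_d(\nu)}{\nu}\le\limsup_{\nu\to\infty}\frac{p_d(\nu)}{\nu}\le1+\frac1{2d+1}. \tag{1.3}$$
Hence Brent's factor $2$ is lost even for one nonautonomous equation, but a factor greater than $1$ survives in every dimension.

Several ingredients are borrowed. Moving the remaining nodes slightly as information arrives is the central idea of [3]. Nearly coincident nodes were used to save Runge-Kutta stages by Shanks [9] and Ono [8], and we claim no novelty for Lemma 4.1. Lemma 3.1 is a local form of the simultaneous Gaussian quadrature of Borges [2]. Equation (4.7) is the integration by parts behind Butcher's simplifying condition $D$ (see [5]). The new feature is a sequence of quadrature rules on shrinking scales at the end of the step, all served by one approximation to the Jacobian.

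Section 2 describes the methods. Section 3 contains two lemmas on moments, which are used in Section 4 to prove (1.2). Section 5 proves the upper bound and can be read independently.

## 2. The methods

Let $K$ be a positive integer, and set
$$\Lambda=4(d+1),\qquad B=4(d+1)^2,\qquad N=d\Lambda K,\qquad W=(d+1)\Lambda K=BK.$$
The method ends with $B$ blocks of $N$ evaluations each. Block $b$ lies at a distance of order
$$r_b=h^{s_b},\qquad s_b=2B\Lambda^b,$$
from $t=h$. Define
$$\begin{aligned}L_b&=(B-b)(W-W/\Lambda),&\theta_b(n)&=r_b^{\,n-L_b-W},\\ \bar L_b&=(B-b)(N-N/\Lambda),&\bar\theta_b(n)&=r_b^{\,n-\bar L_b-N},\end{aligned} \tag{2.1}$$
and
$$T=L_1+W,\qquad Z=2s_BT,\qquad G=\lceil(T-\bar L_0)/2\rceil .$$
Note that $\bar L_0<T\le BW$ and $\bar\theta_b(n)\le\theta_b(n)$ for $h\le1$. Let $P\ge3Z$ be an integer, and let $q=P-T$. The error of the method will be $O(h^P)$.

We write $w=h-t$ and $w_k=h-t_k$, and denote the moments of a function $F$ by
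$$m_n(F)=\int_0^h w^nF(t)\,dt .$$
For $c_1,\dots,c_N\in\mathbb R$ and $v_1,\dots,v_N\in\mathbb R^d$, let
$$\Phi_n(c,v)=\sum_{k=1}^N c_k^n\,v_k .$$
Let $c^0_k=k$, let $v_k^0$ be the $j$-th unit vector where $j\equiv k\pmod d$, and let $\Phi_n^0=\Phi_n(c^0,v^0)$.

### The method $M(K,P)$

**1.** Set $\beta(n)=h^{P-1}\Phi^0_n\sum_{b=1}^B\theta_b(n)$. Let $z$ be the vector polynomial of degree at most $Z$ with $z(0)=0$ and $m_n(z)=\beta(n)$ for $0\le n<Z$.

**2.** With $\varepsilon=h^{2P}$ and $u_0=0$, take $q$ Euler steps
$$u_{k+1}=u_k+\varepsilon\,[g(k\varepsilon,u_k)-z'(k\varepsilon)].$$
Let $u$ be the polynomial of degree at most $q$ with $u(k\varepsilon)=u_k$ for $0\le k\le q$.

All later evaluations are *probes*. Given $t\in(0,h]$ and a weight $V=(\alpha,v)\in\mathbb R\times\mathbb R^d$, put $\alpha^*=\alpha$ if $|\alpha|\ge h^P$, and $\alpha^*=h^P$ otherwise. The probe uses one evaluation of $g$, and returns
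$$F(t,V)=\frac{\alpha^*}{t^q}\left[g\Big(t,\;u(t)+\frac{t^qv}{\alpha^*}\Big)-u'(t)-z'(t)\right]. \tag{2.2}$$

**3.** At each of the $W$ points $w=0,r_B,\dots,(W-1)r_B$, form the $d\times(d+1)$ matrix with columns $h^{Z-P}F(t,V)$, where $V$ runs through $h^{P-Z}$ times the unit vectors of $\mathbb R^{d+1}$. Let $\hat A(t)=\sum_{j<W}\hat A_jw^j$ interpolate these matrices.

**4.** Let $t_k$ and $\lambda_k$ be the nodes and weights of the $G$-point Gaussian rule for the weight function $t^qw^{\bar L_0}$ on $[0,h]$. Put $\alpha_k=\lambda_kw_k^{-\bar L_0}$ and $V_k=(\alpha_k,0)$, and compute $F_k=F(t_k,V_k)$.

Below, $\sum^*$ denotes a sum over all the probes made so far in steps 4 and 9.

**5.** Perform steps 6 to 9 for each block $b=1,\dots,B$ in turn.

**6.** Put $\hat Y(n)=0$ for $n\ge P$. For $n=P-1,P-2,\dots,L_b$, compute
$$\hat e(n)=\frac1{n+1}\Big[\sum_{j<W}\hat A_j\hat Y(n+1+j)+{\sum}^*w_k^{n+1}\big(F_k-\hat A(t_k)V_k\big)\Big] \tag{2.3}$$
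and $\hat Y(n)=\big(m_n(t^q),\ \beta(n)+\hat e(n)\big)$.

**7.** Apply $\lceil\log_2Z\rceil$ Newton iterations, starting from $(c^0,v^0)$, to the equations
$$h^{P-1}\theta_b(n)\,[\Phi_n(c,v)-\Phi_n^0]=\hat e(n)-\sum_{a<b}\Delta_a(n)\qquad(L_b\le n<L_b+W). \tag{2.4}$$
For all $n\ge0$, let $\Delta_b(n)$ denote the left side of (2.4) at the resulting $(c,v)$.

**8.** The $N$ nodes of the block are given by $w_k=r_bc_k$. Find their scalar weights $\alpha_k$ from the linear equations
$$\sum_{\text{block }b}\alpha_kw_k^n=m_n(t^q)-{\sum}^*\alpha_kw_k^n\qquad(\bar L_b\le n<\bar L_b+N). \tag{2.5}$$

**9.** At each node of the block, put $V_k=(\alpha_k,\ h^{P-1}\theta_b(0)v_k)$ and compute $F_k=F(t_k,V_k)$.

**10.** Return $\hat x=u(h)+z(h)+\sum^*F_k$.

### Comments on $M(K,P)$

The number of evaluations is
$$q+(d+1)W+G+BN. \tag{2.6}$$
The remaining work consists of a fixed number of rational operations and comparisons, with precomputed real constants.

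The idea is as follows. After step 2, the equation for $y=x-u$ is linear to the accuracy required, and we need a quadrature rule which reproduces the moments of $(t^q,y)$. Each moment of $y$ has $d$ components, while a movable node supplies $d+1$ parameters. So $N$ nodes can match $W=N(1+1/d)$ moments.

Two difficulties arise. First, the nodes must be real. This is arranged by the deliberate error $z$, which makes the moments a small perturbation of those of a known real rule. Second, the moments of $y$ are unknown. Step 3 allows them to be predicted $W$ at a time, starting with the highest. This step costs more than one block gains, but it is performed only once for all $B$ blocks.

## 3. Some results on moments

In Sections 3 and 4, constants in $O$-terms may depend on $d$, $K$ and $P$, but not on $h$ or $g\in\mathcal F_{2P+2}$. Moment indices lie in the fixed range $0\le n\le 2P$.

**LEMMA 3.1.** *For any integer $L\ge0$, the map $(c,v)\mapsto(\Phi_n(c,v))_{L\le n<L+W}$ has a nonsingular Jacobian at $(c^0,v^0)$.*

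PROOF. The Jacobian is square, since $(d+1)N=dW$. If $(\delta c,\delta v)$ is in its kernel, then
$$\sum_{k=1}^N\big[f(k)\,\delta v_k+f'(k)\,\delta c_k\,v^0_k\big]=0$$
whenever $f(c)$ is $c^L$ times a polynomial of degree less than $W$. The $j$-th component of this equation involves $N$ values of $f$ and $N/d$ values of $f'$, namely those with $k\equiv j\pmod d$. The points are nonzero, so by Hermite interpolation these $W$ numbers may be prescribed arbitrarily. Hence their coefficients vanish. Taking $j=1,\dots,d$ gives $\delta c=0$ and $\delta v=0$. ∎

The next lemma shows that moments may be matched block by block without spoiling those matched earlier. Let
$$\Theta_b(n)=\max\{1,\theta_{b+1}(n),\dots,\theta_B(n)\}\qquad(0\le b\le B),$$
so that $\Theta_B=1$, and define $\bar\Theta_b$ similarly. Since $L_{b+1}+W-L_b=W/\Lambda$ and $s_{b+1}=\Lambda s_b$, we have
$$\theta_{b+1}(n)/\theta_b(n)=(r_{b+1}/r_b)^{\,n-L_b}. \tag{3.1}$$
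Thus $\theta_b(n)\ge\theta_{b+1}(n)\ge\dots\ge\theta_B(n)$ for $n\ge L_b$, and
$$\Theta_{b-1}(n)=\begin{cases}\theta_b(n)&\text{if }L_b\le n<L_b+W,\\ 1&\text{if }n\ge L_b+W.\end{cases} \tag{3.2}$$

**LEMMA 3.2.** *Suppose that $R_{b-1}(n)=O(h^P\Theta_{b-1}(n))$ and $\Delta_b(n)=O(h^P\theta_b(n))$ for all $n$. Suppose also that $R_b=R_{b-1}-\Delta_b$ satisfies $R_b(n)=O(h^P)$ for $L_b\le n<L_b+W$. Then $R_b(n)=O(h^P\Theta_b(n))$ for all $n$.*

PROOF. Certainly $R_b(n)=O(h^P\Theta_{b-1}(n))$. If $n\ge L_b+W$, then $\Theta_{b-1}(n)=1$. If $n<L_b$, then $b<B$ and (3.1) gives $\theta_b(n)\le\theta_{b+1}(n)$, so $\Theta_{b-1}(n)=\Theta_b(n)$. The other values of $n$ are covered by the hypothesis. ∎

Equations (3.1), (3.2) and the lemma also hold, with the same proofs, for the barred quantities and $N$ in place of $W$.

## 4. Order of convergence

Call a function *regular* if its derivatives of orders $0,\dots,P$ are $O(1)$ on $[0,h]$.

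We first estimate $z$. Put $t=h\tau$. The equations in step 1 prescribe the integrals of $z(h\tau)/\tau$ against $\tau(1-\tau)^n$ on $[0,1]$, for $n<Z$. Since the weight $\tau$ is positive, this is a nonsingular system, and its matrix is independent of $h$. Its right sides are
$$h^{-n-1}\beta(n)=O(h^{P-2-s_BT})=O(h^{P-Z}).$$
Hence $z=O(h^{P-Z})$ on $[0,h]$, and the coefficients of $z(t)$ are $O(h^{P-2Z})=O(1)$. For $n\ge Z$, both $m_n(z)$ and $\beta(n)$ are $O(h^P)$. Thus, for all $n$,
$$m_n(z)=\beta(n)+O(h^P). \tag{4.1}$$

**LEMMA 4.1.** *The coefficients of $u$ are $O(1)$, and there is a regular function $\kappa$ such that, on $[0,h]$,*
$$g(t,u(t))-u'(t)-z'(t)=t^q\kappa(t)+O(\varepsilon). \tag{4.2}$$

PROOF. Let $f(t,x)=g(t,x)-z'(t)$, and let $U_k$ be the polynomial interpolating $u_0,\dots,u_k$. Suppose that $k<q$ and that $U_k$ has bounded coefficients, as is true for $k=0$. By step 2, the $(k+1)$-th difference quotient of $u_0,\dots,u_{k+1}$ is the $k$-th difference quotient of $f(t,U_k(t))$ at $0,\dots,k\varepsilon$, so it is bounded. By Newton's interpolation formula, $U_{k+1}$ has bounded coefficients. Hence so has $u=U_q$.

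The function
$$f(t,u(t))-[u(t+\varepsilon)-u(t)]/\varepsilon$$
has bounded derivatives up to order $q+P$, and vanishes at $0,\varepsilon,\dots,(q-1)\varepsilon$. It therefore equals $\kappa(t)\prod_{k<q}(t-k\varepsilon)$, where the divided difference $\kappa$ is regular. Replacing the product by $t^q$, and the difference quotient by $u'(t)$, causes errors $O(\varepsilon)$. ∎

Let $y=x-u$ and $e=y-z$. Then $e(0)=0$ and, from (4.2),
$$e'=g(t,u+z+e)-g(t,u)+t^q\kappa+O(\varepsilon). \tag{4.3}$$
Since $q\ge P-Z$, Gronwall's inequality shows that $e$ and $y$ are $O(h^{P-Z})$. Terms quadratic in $y$ are therefore $O(h^P)$, and
$$e'=AY+O(h^P),\qquad A(t)=\big[\kappa(t),\ g_x(t,u(t))\big],\qquad Y(t)=(t^q,\,y(t)). \tag{4.4}$$
Here $A$ is a regular $d\times(d+1)$ matrix function.

**LEMMA 4.2.** *If $0<t\le h$, $h/t=O(1)$ and $V=O(h^{P-Z})$, then the probe is defined for small $h$, and*
$$F(t,V)=A(t)V+O(h^P). \tag{4.5}$$
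*Also, the $\hat A_j$ are $O(1)$, and the Taylor coefficients $C_j$ of $A-\hat A$ in powers of $w$ satisfy*
$$C_j\,r_b^{\,j}=O(r_b^W)\qquad(0\le j<P,\ 1\le b\le B). \tag{4.6}$$

PROOF. The displacement $\xi=t^qv/\alpha^*$ in (2.2) is $O(h^{q-Z})=O(h^Z)$, so the point of evaluation is in the domain of $g$. By (4.2) and Taylor's theorem,
$$F(t,V)=\alpha^*\kappa(t)+g_x(t,u(t))\,v+O\big(|v||\xi|+|\alpha^*|t^{-q}\varepsilon\big).$$
The remainder and $\alpha^*-\alpha$ are $O(h^P)$, which gives (4.5).

The matrices found in step 3 thus differ from the values of $A$ by $O(h^Z)=O(r_B^W)$. They also differ by $O(r_B^W)$ from the values of the Taylor polynomial of $A$ of degree $W-1$ at $w=0$. Interpolating these differences in the variable $w/r_B$ gives $C_j=O(r_B^{W-j})$ for $j<W$. For $j\ge W$ we have $C_j=O(1)$. As $r_B\le r_b\le1$, the remaining assertions follow. ∎

Since $e(0)=0$, integration by parts and (4.4) give
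$$(n+1)\,m_n(e)=m_{n+1}(e')=m_{n+1}(AY)+O(h^P). \tag{4.7}$$
Define the residuals after $b$ blocks by
$$R_b(n)=m_n(e)-\sum_{a\le b}\Delta_a(n),\qquad \bar R_b(n)=m_n(t^q)-{\sum}^*\alpha_kw_k^n,$$
where the last sum covers step 4 and blocks $1,\dots,b$.

**LEMMA 4.3.** *$R_0(n)=O(h^P\Theta_0(n))$ and $\bar R_0(n)=O(h^P\bar\Theta_0(n))$.*

PROOF. The function $\Theta_0$ is nonincreasing in $n$. Since $r_b\le h$, we have $\beta(n+1)=O(h^P\Theta_0(n))$. Also $h^{n-T}\le\max\{1,\theta_1(n)\}$, so
$$m_n(t^q)=O(h^{P+n-T})=O(h^P\Theta_0(n)).$$
Expanding $A$ in powers of $w$ in (4.7), and using (4.1), we obtain for $n<P$
$$m_n(e)=O\Big(h^P\Theta_0(n)+\max_{n<n'\le 2P}|m_{n'}(e)|\Big).$$
As $m_n(e)=O(h^P)$ for $n\ge P$, the first assertion follows by downward induction on $n$.

The weights $\alpha_k$ in step 4 are constant multiples of $h^{q+1}$, so $\bar R_0(n)=O(h^{q+n+1})$. The Gaussian rule gives $\bar R_0(n)=0$ for $\bar L_0\le n<\bar L_0+2G$, and $\bar L_0+2G\ge T$. Hence $\bar R_0(n)=O(h^P)$ for all $n\ge\bar L_0$. If $n<\bar L_0$, then
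$$\bar\theta_1(n)\ge r_1^{-N/\Lambda}=h^{-2BN}\ge h^{-T},$$
so $\bar R_0(n)=O(h^{P-T})=O(h^P\bar\theta_1(n))$. ∎

**LEMMA 4.4.** *For small $h$ and $0\le b\le B$, the first $b$ blocks are well defined, all probes made so far satisfy (4.5), and*
$$R_b(n)=O(h^P\Theta_b(n)),\qquad \bar R_b(n)=O(h^P\bar\Theta_b(n)). \tag{4.8}$$

PROOF. Lemmas 4.2 and 4.3 give the case $b=0$. Assume the result for $b-1$, and consider block $b$.

*The predicted moments are accurate.* Let
$$E(n)=m_n(Y)-{\sum}^*w_k^nV_k$$
be the error of the rule available before block $b$. Its first component is $\bar R_{b-1}(n)$. Block $a$ contributes $h^{P-1}\theta_a(n)\Phi^0_n+\Delta_a(n)$ to the other components of the sum. So, by (4.1), the other components of $E(n)$ are
$$R_{b-1}(n)+h^{P-1}\Phi_n^0\sum_{a\ge b}\theta_a(n)+O(h^P).$$
Since $\bar\theta_a\le\theta_a$, the inductive hypothesis gives
$$E(n)=O\Big(h^P+h^{P-1}\sum_{a\ge b}\theta_a(n)\Big). \tag{4.9}$$
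Let $L_b\le n<P$. For $a\ge b$, (4.6) gives
$$C_j\,\theta_a(n+1+j)=O(r_a^{\,n+1-L_a})=O(h).$$
Hence, by Taylor's theorem and (4.9),
$$m_{n+1}\big((A-\hat A)Y\big)-{\sum}^*w_k^{n+1}(A-\hat A)(t_k)V_k=\sum_{j<P}C_jE(n+1+j)+O(h^P)=O(h^P).$$
Combining this with (4.5) and (4.7),
$$(n+1)m_n(e)=\sum_{j<W}\hat A_j\,m_{n+1+j}(Y)+{\sum}^*w_k^{n+1}\big(F_k-\hat A(t_k)V_k\big)+O(h^P).$$
In view of (4.1), the true moments satisfy the recurrence of step 6 with errors $O(h^P)$. Its coefficients are bounded, and $m_n(Y)=O(h^P)$ for $n\ge P$. Therefore
$$\hat e(n)=m_n(e)+O(h^P)\qquad(L_b\le n<P). \tag{4.10}$$

*The nodes exist.* By (4.10), the right side of (2.4) is $R_{b-1}(n)+O(h^P)$, which is $O(h^P\theta_b(n))$ by (3.2). So (2.4) prescribes a change $O(h)$ in each of the $W$ vectors $\Phi_n$. By Lemma 3.1 and the inverse function theorem, it has a real solution within $O(h)$ of $(c^0,v^0)$. The Newton iterations converge quadratically, and find this solution with error $O(h^Z)$.

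It follows that $\Delta_b(n)=O(h^P\theta_b(n))$ for all $n$. For $L_b\le n<L_b+W$ we have
$$R_b(n)=O\big(h^P+h^{P-1+Z}r_b^{-W}\big)=O(h^P).$$
Lemma 3.2 now gives the first part of (4.8).

*The scalar weights exist.* The right side of (2.5) is $\bar R_{b-1}(n)=O(h^P\bar\theta_b(n))$. Divide the $n$-th equation by $r_b^n$. The resulting matrix $(c_k^n)$ has a bounded inverse, since $c_k=k+O(h)$. Hence $\alpha_k=O(h^P\bar\theta_b(0))$, and the block contributes $O(h^P\bar\theta_b(n))$ to the $n$-th moment for every $n$. The barred form of Lemma 3.2 gives the second part of (4.8).

Finally, the new nodes satisfy $h/2<t_k<h$ and $V_k=O(h^{P-1-s_BT})=O(h^{P-Z})$, so Lemma 4.2 applies to them. ∎

**THEOREM 4.1.** *For all $d\ge1$ and $\nu\ge1$, there is a method for (1.1) which uses at most $\nu$ evaluations and, in exact arithmetic, has order $\nu+\lfloor\gamma_d\nu\rfloor$, where $\gamma_d$ is given by (1.2).*

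PROOF. Consider $M(K,P)$ after its last block. Since $\Theta_B=\bar\Theta_B=1$, (4.1) and (4.8) give
$$m_n(Y)={\sum}^*w_k^nV_k+O(h^P)$$
for all $n$. Expanding $A$ in powers of $w$, and using (4.4) and (4.5), we get
$$e(h)=\int_0^hAY\,dt+O(h^P)={\sum}^*A(t_k)V_k+O(h^P)={\sum}^*F_k+O(h^P).$$
As $x=u+z+e$, the method has order $P-1$.

To count the evaluations, note that
$$T=BK(\Lambda-1)(d+1)+(d+1)K,\qquad \bar L_0=BK(\Lambda-1)d,$$
so
$$T-G\ge\tfrac12(T+\bar L_0-1)\ge BK(\Lambda-1)(d+\tfrac12).$$
Thus $P$ exceeds the number (2.6) by
$$T-G-(d+1)W-BN\ \ge\ BK\big[(\Lambda-1)(d+\tfrac12)-(d+1)-d\Lambda\big]=\tfrac12BK\ge8K. \tag{4.11}$$
Also, since $T\le B^2K$ and $B=\Lambda^2/4$,
$$3Z\le12B^3\Lambda^BK\le\Lambda^{B+6}K=K/\gamma_d .$$

Now let $K=\lfloor\gamma_d\nu\rfloor$. If $K\ge1$, then $P=\nu+K+1$ satisfies $P\ge3Z$. The method $M(K,P)$ has order $\nu+K$, and by (4.11) it uses at most $P-8K\le\nu$ evaluations.

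If $K=0$, perform step 2 alone, with $z=0$ and $q=P=\nu$, and return $u(h)$. The proof of Lemma 4.1 still applies, and (4.3) gives $x(h)-u(h)=O(h^{\nu+1})$. ∎

## 5. An upper bound for the order

We first show that an arbitrary method of high order implies certain polynomial identities. We then show, by counting real zeros, that the identities cannot hold. Only linear differential equations are used. The notation of Sections 2 to 4 is no longer in force.

Given polynomials $\ell_1,\dots,\ell_\nu$, write $\omega_i=\ell_1\cdots\ell_i$ and $\pi_i=\ell_{i+1}\cdots\ell_\nu$, empty products being $1$.

**LEMMA 5.1.** *Suppose that a method with $\nu$ evaluations has order $p$, where $\nu<p\le2\nu$. Let $D=\lfloor p/2\rfloor$, $S=\lfloor(\nu-D)/d\rfloor$ and $\mu=p-\nu-S$. Then there are nonzero real polynomials $\ell_1,\dots,\ell_\nu$ of degree at most one, and a nonzero real polynomial $\chi$ of degree at most $S$, such that*
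$$\int_0^1\omega_\nu f\,d\tau=0\qquad(\deg f<\mu+S), \tag{5.1}$$
$$\int_0^1\chi(\tau)\pi_i(\tau)f(\tau)\Big(\int_0^\tau\omega_{i-1}\Big)d\tau=0\qquad(\deg f<\mu,\ 1\le i\le\nu). \tag{5.2}$$

PROOF. All polynomials used below have degrees and coefficients bounded independently of $h$.

*A necessary condition.* Let $g=g(t)$ be a polynomial with $2g\in\mathcal F_R$, and let $x(t)$ be its solution. Suppose that a scalar polynomial $\phi=\phi_0(t)+\phi_1(t)\cdot x$ vanishes at the $\nu$ points chosen for $g$. We claim that
$$\int_0^h\phi(t,x(t))\,dt=O(h^{p+1}). \tag{5.3}$$
Add $\eta\phi$ to the first component of $g$. For $\eta$ in a fixed interval about $0$, the new field is in $\mathcal F_R$, and the method returns the same result. So the first component of the solution at $h$ varies by $O(h^{p+1})$ with $\eta$. The same holds for its Taylor polynomial of degree $p$ in $t$, evaluated at $h$. This is a polynomial of degree at most $p$ in $\eta$, so its coefficient of $\eta$ is $O(h^{p+1})$. Since $g_x=0$, that coefficient is the integral in (5.3), apart from $O(h^{p+1})$.

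*A family of equations.* With each abscissa $t_k$ associate
$$\lambda_k(t)=h\,(t-t_k)/\max(h,|t_k|).$$
The largest coefficient of $\ell_k(\tau)=\lambda_k(h\tau)/h$ has modulus one. Let $\Gamma$ be a finite set of sufficiently small real numbers. For $\sigma=(\sigma_1,\dots,\sigma_\nu)\in(\Gamma^d)^\nu$, let
$$g_\sigma(t)=\sum_{i=1}^\nu\sigma_i\,\lambda_1(t)\cdots\lambda_{i-1}(t),$$
where $t_1,\dots,t_\nu$ are the abscissae which the method chooses for $g_\sigma$. This is a valid recursive definition, because $g_\sigma(t_k)$ involves only the terms with $i\le k$.

Since $D+d(S+1)>\nu$, for each $\sigma$ there is a $\phi$ which vanishes at the chosen points, with $\deg\phi_0<D$, $\deg\phi_1\le S$, and largest coefficient of modulus one. Write $\phi(t,x(t))=\sum_j f_jt^j$. Applying (5.3) to $t^k\phi$ gives
$$\sum_{j<D}\frac{f_jh^j}{j+k+1}=O(h^D)\qquad(0\le k<D).$$
The Hilbert matrix is nonsingular, so $f_j=O(h)$ for $j<D$. If the coefficients of $\phi_1$ tended to zero along a sequence $h\to0$, those of $\phi_0$ would too, contrary to the normalization. Hence the coefficient norm $\rho$ of the polynomial $\phi_1(h\tau)$ is at least a positive constant times $h^S$.

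Choose a sequence $h\to0$ along which the $\ell_k$ and $\phi_1(h\tau)/\rho$ converge for each of the finitely many $\sigma$. Call the limits $\ell^\sigma=(\ell_1^\sigma,\dots,\ell_\nu^\sigma)$ and $\chi^\sigma$. Applying (5.3) to $t^k\lambda_1\cdots\lambda_\nu$, for $k<p-\nu$, shows that $\ell^\sigma$ satisfies (5.1).

Suppose that $\tilde\sigma$ differs from $\sigma$ only in the $j$-th component of $\sigma_i$, and mark its quantities with a tilde. The first $i$ points are the same for both equations, and on $[0,h]$
$$g_{\tilde\sigma}-g_\sigma=(\tilde\sigma_i-\sigma_i)\lambda_1\cdots\lambda_{i-1}+O(h^i).$$
The polynomial $t^k\tilde\lambda_{i+1}\cdots\tilde\lambda_\nu\phi$ vanishes at both sets of points. Applying (5.3) to both equations and subtracting gives
$$\int_0^ht^k\tilde\lambda_{i+1}\cdots\tilde\lambda_\nu\;\phi_1\cdot(\tilde x-x)\,dt=O(h^{p+1}).$$
For $k<\mu$, divide by $\rho h^{\nu+k+1}$ and pass to the limit. We obtain (5.2), with $\chi$ the $j$-th component of $\chi^\sigma$, with $\omega_{i-1}$ formed from $\ell^\sigma$, but with $\pi_i$ formed from $\ell^{\tilde\sigma}$.

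*Removing the dependence on $\tilde\sigma$.* The tuples $\ell^\sigma$ lie in a fixed compact set. Partition it into $J$ cells of diameter less than $\delta$, and take $|\Gamma|>d\nu J$. On any coordinate line of the grid $\Gamma^{d\nu}$, at most $J$ points have a cell shared by no other point of that line. There are $d\nu|\Gamma|^{d\nu-1}$ lines. Hence some $\sigma$ has, on every coordinate line through it, a point $\tilde\sigma\ne\sigma$ with $\ell^{\tilde\sigma}$ within $\delta$ of $\ell^\sigma$.

Let $\delta\to0$ along a sequence for which the corresponding $\ell^\sigma$ and $\chi^\sigma$ converge. The limit of $\chi^\sigma$ has norm one, and any nonzero component of it serves as $\chi$. ∎

**LEMMA 5.2.** *Let $0<\epsilon\le1$. If $\nu$ is sufficiently large in terms of $\epsilon$, $S\le\nu$ and $\mu\ge\epsilon\nu$, then no polynomials satisfy the conclusion of Lemma 5.1.*

PROOF. Suppose that they do. Discarding constant factors preserves (5.1) and the remaining equations (5.2). We may therefore assume that the factors are $\ell_i=\tau-c_i$ for $i=1,\dots,\nu'$, where $\nu'\le\nu$.

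Consider the functional
$$I_i(F)=\int_0^1\omega_{i-1}F\,d\tau\qquad(\deg F<\deg\pi_{i-1}+\mu+S).$$
By (5.1) it vanishes on multiples of $\pi_{i-1}$. So $I_i=\sum_cI_{i,c}$, summed over the distinct zeros $c$ of $\pi_{i-1}$, where $I_{i,c}$ is a combination of $F(c),\dots,F^{(n_i(c)-1)}(c)$ whose last coefficient is nonzero. Here $n_i(c)$ is at most the multiplicity of $c$ in $\pi_{i-1}$, and we put $n_i(c)=0$ if there is no term at $c$.

Since $I_{i+1}(F)=I_i(\ell_iF)$, passing from $i$ to $i+1$ reduces $n_i(c_i)$ by one if it is positive, and leaves the other $n_i(c)$ unchanged. All are zero when $i=\nu'+1$. The polynomial $\prod(\tau-c)^{n_1(c)}$ is orthogonal on $[0,1]$ to all polynomials of degree less than $\mu$, so at least $\mu$ points have $n_1(c)>0$.

Let $U_f(\tau)=\int_\tau^1\chi\pi_if$. Suppose that $\deg Q<\deg\pi_{i-1}$ and $\deg f+\deg Q<\mu$. Then $\omega_{i-1}Q$ is a combination of the $\omega_{i+j-1}$ with $0\le j\le\deg Q$, and $\pi_if$ is $\pi_{i+j}$ times a polynomial of degree less than $\mu$. So (5.2), with the order of integration reversed, gives $I_i(QU_f)=0$. Moreover, $U_f-U_f(c)$ has a zero of order at least $n_i(c)$ at $c$, because $\pi_i$ divides $U_f'$. Thus
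$$\sum_cU_f(c)\,I_{i,c}(Q)=0. \tag{5.4}$$

We now choose $i$. Let $H=\lceil512/\epsilon^2\rceil$ and $k=\lfloor\mu/4\rfloor$, so that $k\ge\epsilon\nu/8$ for large $\nu$. Since $\sum n_1(c)\le\nu$, there is an $M=H^j$, with $1\le j\le\lceil8/\epsilon\rceil$, such that the numbers $n_1(c)$ lying in $(M,HM]$ have sum at most $k$. Call $c$ *light* if $0<n_1(c)\le M$, and *heavy* if $n_1(c)>HM$. The number $J$ of heavy points satisfies $J\le\nu/(HM)\le k$.

At most $\nu/H\le k$ points have $n_1(c)>M$, so at least $3k$ are light. Hence there is an $i\le\nu'$ for which the sum of $n_i(c)$ over light points is exactly $k$. Fix this $i$, and call a light point *active* if $n_i(c)>0$. There are at least $k/M$ active points.

For an active point $c$, take
$$Q=(\tau-c)^{-1}\prod_{c'\text{ not heavy}}(\tau-c')^{n_i(c')}.$$
This is a proper divisor of $\pi_{i-1}$, of degree less than $2k$. We have $I_{i,c}(Q)\ne0$, while $I_{i,c'}(Q)=0$ at every other point which is not heavy. By (5.4), the functional $f\mapsto U_f(c)$, on polynomials of degree less than $2k$, lies in the span of the $J$ corresponding functionals at heavy points.

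Take $J+2$ consecutive active points on the real line. The integrals of $\chi\pi_if$ over the $J+1$ intervals between them are then linearly dependent as functionals of $f$. So there is a nonzero step function $\psi$, with these intervals as steps, such that $\psi\chi\pi_i$ is orthogonal to all polynomials of degree less than $2k$. This product changes sign at least $2k$ times. Hence $\chi\pi_i$ has at least $2k-J\ge k$ zeros between the first and last of the points.

As $M$ is bounded in terms of $\epsilon$, we have $M(J+2)\le2\nu/H$ for large $\nu$. The number of disjoint groups of $J+2$ consecutive active points is therefore at least
$$\lfloor Hk/(2\nu)\rfloor\ge\lfloor32/\epsilon\rfloor\ge31/\epsilon .$$
So $\chi\pi_i$ has at least $31\nu/8$ zeros. This is impossible, since it is a nonzero polynomial of degree at most $2\nu$. ∎

**THEOREM 5.1.** *For fixed $d\ge1$, with methods and order as defined in Section 1,*
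$$p_d(\nu)\le\frac{2d+2}{2d+1}\,\nu+o(\nu)\qquad(\nu\to\infty).$$

PROOF. Otherwise, for some $\epsilon\in(0,\frac12]$, there are arbitrarily large $\nu$ for which the order
$$p=\Big\lceil\Big(\frac{2d+2}{2d+1}+\epsilon\Big)\nu\Big\rceil\le2\nu$$
is attainable. In Lemma 5.1 we then have $S\le\nu$ and, once $\epsilon\nu\ge1$,
$$\mu\ge p-\nu-\frac{2\nu-p+1}{2d}\ge\frac{(2d+1)\epsilon\nu-1}{2d}\ge\epsilon\nu .$$
This contradicts Lemma 5.2. ∎

## 6. Remarks

Theorem 4.1 includes autonomous systems of dimension $d$ as a special case. Theorem 5.1 applies to autonomous systems of dimension $d+1$, as one sees by adjoining the equation $dt/dt=1$. So, for autonomous systems of any fixed dimension greater than one, the best order per evaluation is eventually bounded away from both $1$ and $2$.

We have not tried to optimize $\gamma_d$. The methods of Section 2 need enormous $\nu$ and exact function values, and are not proposed for computation.

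The two sides of (1.3) are far apart. We do not know whether $p_d(\nu)/\nu$ has a limit, or whether its excess over $1$ decays like a power of $d$ or faster. Nor do we know the least $\nu$ for which $p_d(\nu)>\nu$. Theorem 4.1 shows that it is at most $\exp(O(d^2\log(d+1)))$.
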